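# Descriptive Generalisation Beyond Telling Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freydenberger and Reidenbach show that their canonical strategy infers a descriptive pattern of a language exactly if the language has a telling set. In the present paper, we study what lies beyond this case. Our first main result characterises the descriptive terminal-free E-patterns of arbitrary nonempty languages over non-unary alphabets. A shortest pattern for a given pattern language is descriptive of a sublanguage if and only if, for each variable, the words of the sublanguage force this variable to carry a private letter or unboundedly many private factors. With one further condition, this extends to patterns with terminals, provided that the alphabet is infinite or the language avoids two letters. Our second main result characterises, for every indexed family and every hypotheses validity relation, the power of computable teams and the optimal success probability of computable probabilistic strategies. We then apply both results to terminal-free patterns over two letters. For every real p with 0 < p < 1, we obtain a class of languages (an indexed family if p is rational) whose optimal probability of descriptive generalisation is exactly p, but which no finite team of deterministic strategies can generalise.

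*Keywords:* Inductive inference, Descriptive generalisation, Pattern languages, Descriptive patterns, Probabilistic inference, Team inference

## 1. Introduction

A pattern is a string of variables and terminal symbols, and its language consists of the words that result from substituting words for the variables (cf. Angluin [1]). A pattern is *descriptive* of a language L if its language contains L and no smaller pattern language does. Freydenberger and Reidenbach [8] base a variant of Gold's model [9] on this notion: a learner reads the words of L and has to converge to a descriptive pattern of L. For terminal-free E-patterns, they prove that a natural strategy, Canon, succeeds on L if and only if L has a *telling set*, i.e., a finite subset that shares a descriptive pattern with L.

This leaves two basic matters unexplained. The first is what makes a pattern descriptive of an infinite language. Some languages have no descriptive pattern at all [7], and others have one although none of their finite subsets bears witness to this [8]. The second is the effect of *competing* hypotheses. Unlike in Gold's model, a language can have several correct descriptions that are incomparable. This leads the authors of [8] to a general paradigm with an arbitrary hypotheses validity relation, and to the question of which tasks can be solved in it.

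In the present paper, we address both matters. Concerning the first, the closest earlier result is Reidenbach's criterion for telltales [17], which in effect describes the descriptive terminal-free patterns of a *finite* set by means of letters that belong to a single variable. It is also known from Filè [6] and Jiang et al. [12] that sufficiently many unique factors can take over the role of such a letter. Our first main result (Theorem 7) states that, for terminal-free patterns and arbitrary languages, there is no third mechanism. Its new ingredient is a tiling lemma, which turns the scarcity of unique factors into a more specific pattern whose length does not depend on the length of the words.

Concerning the second, Theorem 13 of [8] extends Angluin's characterisation [2] to arbitrary validity relations, but for a single deterministic learner. Charikar et al. [4] use nested telltales to characterise exact identification with lists of hypotheses, without computability requirements. Our second main result (Theorem 11) builds on both. It is effective, it admits any validity relation, and it covers teams as well as probabilistic strategies.

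For the identification of recursive functions, Pitt [16] shows that success probability greater than 1/(k+1) is worth exactly a team of k learners. Deviations from this correspondence are known for recursively enumerable languages (Jain and Sharma [10]) and under monotonicity constraints (Meyer [14]). We show that, for descriptive generalisation with terminal-free patterns, it breaks down completely: every probability strictly between 0 and 1 is the optimal one for some class that no finite team can generalise (Theorem 18). We also present uncountable natural classes that can be generalised deterministically, but not by Canon (Theorem 14). This answers a question from [8].

## 2. Definitions

We largely adopt the notation of [8]. Let Σ be an alphabet with |Σ| ≥ 2, let X be an infinite set of variables, and let λ be the empty string. The symbol ⊂ denotes proper inclusion. A *pattern* is a nonempty string over Σ ∪ X, and it is *terminal-free* if it is a string over X. We write var(α) for the set of variables of α, and we call the number |α|ₓ of occurrences of x in α the *multiplicity* of x. All morphisms that are applied to patterns preserve terminals.

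A *match* of α with w ∈ Σ* is a morphism σ that maps the variables of α to words and satisfies σ(α) = w. The E-pattern language L(α) is the set of all words with which α has a match. We say that α *covers* L if L ⊆ L(α), and that α is *succinct* if no shorter pattern generates L(α). The classes of all and of all terminal-free E-pattern languages are denoted by ePAT and ePAT_tf.

For either class PAT, a pattern δ is PAT-*descriptive* of L if L ⊆ L(δ) ∈ PAT and no L′ ∈ PAT satisfies L ⊆ L′ ⊂ L(δ). Unless stated otherwise, "descriptive" refers to ePAT_tf. A finite set S ⊆ L is a *telling set* for L if some pattern is descriptive of both S and L. All languages to be described or inferred are nonempty.

Our central notion is the following one.

**Definition 1.** Let σ be a morphism defined on a finite set V of variables, and let x ∈ V. A nonempty string is *private to x* if it has exactly one occurrence in σ(x) and none in σ(y), for every y ∈ V ∖ {x}.

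The *rank* rk(σ, x) is ∞ if a single symbol is private to x. Otherwise, it is the maximum number of pairwise non-overlapping private factors in σ(x).

For w ∈ L(δ), let rk_δ(w, x) be the minimum of rk(σ, x) over all matches σ of δ with w.

## 3. Descriptive Patterns of Arbitrary Languages

### 3.1. Basic Tools

We rely on the following known criterion for inclusion.

**Theorem 2** (Filè [6], Jiang et al. [11, 12]; see also [15]). *Let α and β be patterns such that both are terminal-free, or Σ has two letters that occur in neither of them. Then L(β) ⊆ L(α) if and only if φ(α) = β for some morphism φ.*

The next observation is standard.

**Lemma 3.** *If δ is succinct and ψ(δ) = δ, then ψ(x) = x for every x ∈ var(δ).*

*Proof.* If ψ erased a variable, then deleting this variable from δ would give a shorter pattern with the same language. Thus ψ is nonerasing. As |ψ(δ)| = |δ|, it maps each symbol of δ to the symbol in the same position. □

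Matches of high rank determine their pattern. The proof adapts the argument of Jiang et al. [12].

**Lemma 4.** *Let α be terminal-free, and let σ be a match of α with w.*

*(i) If σ(x) contains n|α| non-overlapping private factors, then it contains n non-overlapping factors each of which occurs in w only at its own place within the |α|ₓ copies of σ(x).*

*(ii) If γ is terminal-free, w ∈ L(γ) and rk(σ, x) ≥ |α||γ| for all x ∈ var(α), then L(α) ⊆ L(γ).*

*Proof.* We call factors as in (i) *markers*.

For (i), divide the private factors into n groups of |α| consecutive ones, and let u be the factor of σ(x) spanned by a group. Consider any occurrence of u in w. The factorisation of w given by σ has only |α| − 1 inner boundaries. Hence, one private factor of the group lies within the image of a single variable. By privacy, this variable is x and the factor is at its own place. The same is then true of u.

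For (ii), each variable has a private letter, which is a marker, or it has |γ| non-overlapping markers. All occurrences of these markers in w are pairwise disjoint. A match τ of γ with w has fewer than |γ| inner boundaries, and each of them cuts at most one such occurrence. So every x has a marker uₓ no occurrence of which is cut.

Let φ(y) list, from left to right, one x for every occurrence of a marker uₓ in τ(y). Since the occurrences of the uₓ in w spell α, we have φ(γ) = α. □

### 3.2. A Tiling Lemma

We now turn to matches of low rank. If σ(x) has few private factors, then it consists of few pieces that occur elsewhere. However, these other occurrences can overlap the pieces and each other in arbitrary ways, whereas a pattern requires one consistent factorisation. We show that such a factorisation of bounded size always exists.

**Lemma 5.** *For all k, v ∈ ℕ, there is a number N with the following property. If σ: V\* → Σ\* is a morphism with |V| = v and rk(σ, x) ≤ k, then σ = τ ∘ φ for morphisms φ: V\* → X\* and τ such that the images φ(y), y ∈ V, have total length at most N, and no variable is private to x under φ.*

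*Proof.* We consider the positions of the words σ(y), y ∈ V, as pairwise distinct. An *interval* is a nonempty set of consecutive positions in one of these words. A *copy* of an interval is another interval that spells the same word.

*Claim 1.* The positions of σ(x) can be partitioned into at most 8k + 4 intervals, each of which has a copy that is disjoint from it.

*Proof (Claim 1).* Repeatedly remove from σ(x) the shortest prefix of the remaining word that is private to x. This is possible at most k times. No letter is private, so each removed prefix consists of a nonempty factor that is not private, followed by a letter. The final remainder is empty or not private. This yields at most 2k + 1 intervals, each with a copy.

Assume that one of them, spelling u, overlaps its copy, and let d be the distance between their starting positions. If |u| ≤ 2d, we split the interval into two parts of length at most d. Each part is disjoint from its copy at distance d.

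Otherwise, u has period d, and so u = pʲp′ with |p| = d, j ≥ 2 and p′ a prefix of p. We split u into

$$p^{\lfloor j/2\rfloor},\quad p^{\lfloor j/2\rfloor},\quad p^{\,j \bmod 2},\quad p'$$

and omit empty parts. Each part has a disjoint copy within u. □ (Claim 1)

A *tiling* is a partition of all positions into intervals, called *tiles*, together with an equivalence relation under which equivalent tiles spell the same word. A tile, and each position in it, is *paired* if the class of the tile has at least two members.

To *cut* at a point inside a tile means to split this tile and all equivalent ones at the same offset. The left parts then form one class, and the right parts form another. A cut at most doubles the number of tiles, and it does not change the set of paired positions.

*Claim 2.* Let I be an interval with a disjoint copy I′. Every tiling with t tiles can be turned into a tiling with at most $16t\cdot 8^{16t}$ tiles in which all positions of I, and all previously paired positions, are paired.

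*Proof (Claim 2).* We first cut at the ends of I and I′. Now there are at most 16t tiles, and both I and I′ are unions of tiles.

Let J be an unpaired tile in I, and let J′ be the corresponding part of I′. We cut at both ends of J′. These cuts only concern tiles in I′ and tiles equivalent to them, so they leave all unpaired tiles in I intact. Now J′ is a union of tiles. We split J in the same way as J′, and we add each part to the class of its counterpart.

This multiplies the number of tiles by at most 8 and reduces the number of unpaired tiles in I by one. At most 16t such steps are needed. □ (Claim 2)

We start with the tiling in which each nonempty σ(y) is one unpaired tile, and we apply Claim 2 to each interval of Claim 1. The number of tiles in the resulting tiling is bounded in terms of k and v, and all tiles in σ(x) are paired. Finally, we introduce a variable for each class, let φ(y) list the classes of the tiles in σ(y), and let τ map each class to its word. □

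Hence, all matches of bounded rank are captured by a single smaller pattern language. We combine them by concatenating morphisms, as Reidenbach [17] does for finitely many words.

**Proposition 6.** *Let δ be succinct, and assume that δ is terminal-free or Σ has two letters not occurring in δ. For every x ∈ var(δ) and every k, there is a pattern γ with the same terminals as δ such that L(γ) ⊂ L(δ), and L(γ) contains every w ∈ L(δ) with rk_δ(w, x) ≤ k.*

*Proof.* Up to a renaming of the variables in their images, Lemma 5 yields only finitely many morphisms φ₁, …, φₛ for V = var(δ). We rename them so that their images use pairwise disjoint sets of variables outside V. For y ∈ V, let

Φ(y) := y y φ₁(y) ⋯ φₛ(y),

and let γ := Φ(δ). Then L(φᵢ(δ)) ⊆ L(γ) ⊆ L(δ) for all i. In particular, L(γ) contains all the required words.

Assume that L(γ) = L(δ). By Theorem 2 and Lemma 3, there is a morphism ψ with ψ(Φ(y)) = y for all y ∈ V. Then some variable z in Φ(x) satisfies ψ(z) = x, and z is private to x under Φ. However, no variable is private to x under Φ, by construction. □

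### 3.3. The Characterisation

We can now state our first main result.

**Theorem 7.** *Let δ be a succinct pattern that covers the language L. Consider the following conditions:*

*(i) For every x ∈ var(δ), sup { rk_δ(w, x) | w ∈ L } = ∞.*

*(ii) For every x ∈ var(δ) and every c ∈ Σ, there is a w ∈ L such that c occurs in σ(x) for no match σ of δ with w.*

*If δ is terminal-free, then δ is ePAT_tf-descriptive of L if and only if (i) holds. If Σ is infinite or has two letters that occur in no word of L, then δ is ePAT-descriptive of L if and only if (i) and (ii) hold. The* if *directions do not require δ to be succinct.*

*Proof.* In both settings, Theorem 2 applies to any two admissible patterns that cover L.

We begin with the *if* direction. Let γ be admissible with L ⊆ L(γ) ⊆ L(δ), say γ = φ(δ). Every w ∈ L has a match of the form τ ∘ φ. Hence, no φ(x) contains a terminal. This is trivial in the first setting, and it follows from (ii) in the second.

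Assume that, for some x, no variable is private to x under φ. Then a factor that is private to x under τ ∘ φ cannot lie within a single block τ(z) of τ(φ(x)), because z has a second occurrence. Thus, no letter is private, and every private factor crosses a boundary between blocks. This gives rk_δ(w, x) ≤ |φ(x)| for all w ∈ L, contradicting (i).

So every x has a private variable zₓ. The morphism that maps each zₓ to x and erases all other variables maps γ to δ. Therefore, L(γ) = L(δ).

We continue with the *only if* direction. If (i) fails, then Proposition 6 provides an admissible γ with L ⊆ L(γ) ⊂ L(δ). If (ii) fails for x and c in the second setting, we replace x by x′cx″, where x′ and x″ are new variables. The resulting pattern covers L, and its language is contained in L(δ) but misses the shortest word of L(δ). □

As every pattern language has a succinct pattern, L has a descriptive terminal-free pattern if and only if some terminal-free pattern covers L and satisfies (i). The simplest instance, δ = x, identifies those languages whose words have a nontrivial terminal-free pattern in common.

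**Corollary 8.** *A language L is contained in a terminal-free E-pattern language other than Σ\* if and only if there is a k such that no word of L has a letter that occurs in it exactly once, or k non-overlapping factors that each occur in it exactly once.*

We record three further consequences, for which we need two notions. We call L a *generic sample* of a terminal-free pattern δ if δ covers L and, for every n, some word of L has a match σ with rk(σ, x) ≥ n for all x ∈ var(δ). An *attractor* of a word is a set of positions such that each nonempty factor has an occurrence containing one of them. Every word has an attractor that is no larger than its number of Lempel–Ziv phrases (cf. Kempa and Prezza [13]).

**Corollary 9.** *Let L be a language.*

*(i) L has a telling set if and only if some terminal-free δ covers L such that, for every x ∈ var(δ), some w ∈ L has rk_δ(w, x) = ∞.*

*(ii) If the words of L have attractors of bounded size, then L has a descriptive pattern if and only if it has a telling set.*

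*(iii) Let δ be succinct and terminal-free, and let it cover L. If L is a generic sample of δ, then L(δ) is contained in every terminal-free E-pattern language that contains L. Otherwise, L is contained in a union of |var(δ)| terminal-free E-pattern languages, each of which is a proper subset of L(δ).*

*Proof.* Statement (i), which is essentially Reidenbach's criterion [17], holds because a supremum over a finite set is attained.

For (ii), let g bound the size of the attractors, and let δ be succinct and descriptive of L. A finite rank of at least (g + 1)|δ| would, by Lemma 4(i), yield g + 1 factors all of whose occurrences are pairwise disjoint. This is impossible. Thus, the suprema in Theorem 7 are attained, and (i) applies. The converse holds by definition.

The first part of (iii) follows from Lemma 4(ii). If L is not generic, then there is a k such that each w ∈ L has a variable x with rk_δ(w, x) ≤ k. We apply Proposition 6 to each variable. □

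## 4. Inference with Competing Hypotheses

### 4.1. The Inference Paradigm

From now on, Σ is finite. A *text* of L is a sequence t(0), t(1), … whose range is L. We write tᵘ for its initial segment up to t(u), and t[u] for the set of words in this segment.

As in [8], a task consists of an indexed family 𝓛 = (Lᵢ), i.e., a family of nonempty languages with uniformly decidable membership, and of an arbitrary set HYP(i) ⊆ ℕ of *valid* hypotheses for each i. For descriptive generalisation, these are the codes of the descriptive patterns of Lᵢ. A *strategy* is a total computable map from finite sequences of words to hypotheses. It *succeeds* on a text of Lᵢ if it converges to a member of HYP(i).

An *(m, n)-team* for 𝓛 consists of n strategies, at least m of which succeed on each text of each Lᵢ. A *probabilistic strategy* has access to an infinite sequence of fair coin flips, and it halts for every input and every such sequence. By compactness, the probability of any behaviour on a finite input is a computable rational number. We define prob(𝓛) as the supremum of all p such that some probabilistic strategy succeeds with probability at least p on each text of each language in 𝓛. These notions apply in the same way to classes that are not indexed.

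### 4.2. Telltale Schemes

A *lottery* is a probability distribution on hypotheses with finite support and rational values. The idea of our characterisation is as follows. A learner commits a lottery and a telltale to a language. If a sublanguage contains the telltale and is poorly served by the lotteries committed so far, then the learner must commit another one.

**Definition 10.** Let g be an effective procedure that, for each nonempty sequence π of at most n indices, enumerates a list of pairs (F, μ), where F is a finite set of words and μ is a lottery. We call π *settled* if this list is finite and nonempty, and we then denote its last entry by (F_π, μ_π). Let L_π be the language of the last index in π.

Assume that all nonempty prefixes of π are settled. An index j *fits* π if F_π′ ⊆ Lⱼ ⊆ L_π′ for every nonempty prefix π′ of π. Its *score* is

$$\mathrm{sc}(\pi,j):=\sum_{\pi'}\mu_{\pi'}(\mathrm{HYP}(j)),$$

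where π′ ranges over the same prefixes.

The empty sequence is a *chain*. The sequence πj is a chain if π is a chain of length less than n, πj is settled, and j fits πj.

We call g an *(m, n)-scheme* if, for every chain π and every j that fits π and has sc(π, j) < m, the sequence πj is a chain. A scheme is *integral* if each of its lotteries is concentrated on one hypothesis.

Our second main result reads as follows.

**Theorem 11.** *Let 𝓛 be an indexed family with an arbitrary validity relation HYP.*

*(i) For integers 1 ≤ m ≤ n, 𝓛 has an (m, n)-team if and only if it has an integral (m, n)-scheme.*

*(ii) prob(𝓛) = sup { m/n | m ≥ 0 is real, n ≥ 1, and 𝓛 has an (m, n)-scheme }.*

For m = n = 1, statement (i) is a reformulation of Theorem 13 in [8].

Our proof passes through an intermediate notion. A *mixed team* consists of computable maps M₁, …, Mₙ from finite sequences of words to lotteries. Its *score* on a text of Lᵢ is the sum of μ(HYP(i)) over the limits μ of those members that converge. It is a *mixed (m, n)-team* if this score is always at least m.

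The first lemma refines Pitt's idea [16] of guessing the probability of convergence.

**Lemma 12.** *If a probabilistic strategy succeeds on 𝓛 with probability at least p, then 𝓛 has a mixed (pn − 2, n)-team for every n. If 𝓛 has a mixed (m, n)-team, then prob(𝓛) ≥ m/n.*

*Proof.* Fix a text t. For s ≤ u ≤ ∞, let C(s, u) be the event that the strategy outputs the same hypothesis at all times from s to u. For 1 ≤ k ≤ n, call a pair (s, v) with s ≤ v *k-good* if, for all u ≥ v,

$$\Pr[C(s,u)]\ge k/n \quad\text{and}\quad \Pr[C(s,u)]\ge \Pr[C(s,v)]-1/n^2 .$$

A pair that is not k-good is refuted after finitely many steps.

At time u, let (s_k, v_k) be the first pair with v_k ≤ u, in a fixed enumeration, that has not been refuted as k-good. Such a pair exists, as (u, u) qualifies. Let ν_k(h) be the probability that C(s_k, v_k) occurs with output h. The total mass of ν_k is at least k/n.

Starting with κ₀ := 0, we define, pointwise,

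$$d_k:=\max(\nu_k-\kappa_{k-1},\,0),\qquad \mu_k:=d_k/|d_k|,\qquad \kappa_k:=\kappa_{k-1}+\mu_k/n,$$

where |·| denotes total mass. Since $|\kappa_{k-1}|=(k-1)/n$, we have |d_k| ≥ 1/n. Hence, μ_k is a lottery, and κ_k ≤ max(ν₁, …, ν_k). The member M_k outputs μ_k.

Let K be the largest k ≤ n for which a k-good pair exists, or 0 if there is none. Then M₁, …, M_K converge, and we now refer to the limit values. Let ν(h) be the probability that the strategy converges to h. If K < n, then Pr[C(s, ∞)] < (K + 1)/n for all s. Thus, in any case, |ν| ≤ (K + 1)/n, and the invalid hypotheses have ν-mass at most (K + 1)/n − p.

By goodness, each ν_k with k ≤ K exceeds ν by a total of at most 1/n². Therefore, κ_K exceeds ν by a total of at most 1/n, and the invalid hypotheses have κ_K-mass at most (K + 2)/n − p. As |κ_K| = K/n, the valid ones have mass at least p − 2/n. So the score is at least pn − 2.

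For the second statement, fix ε > 0. A probabilistic strategy uses an initial block of coin flips to select a member almost uniformly. It uses the subsequent flips, always the same ones, to sample from the current lottery of this member. Finitely many flips suffice for a total error of at most ε. If the lottery converges, so does the sample. The success probability is therefore at least m/n − ε. □

**Lemma 13.** *𝓛 has a mixed (m, n)-team if and only if it has an (m, n)-scheme. This equivalence also holds if all lotteries on both sides are required to be concentrated on one hypothesis.*

*Proof.* We begin with the *if* direction. On input tᵘ, we build a sequence of at most n indices, starting with the empty one. Given π, we select the first pair (j, e), among the first u pairs, such that

(a) after u steps, the list for πj has exactly e ≥ 1 entries, the last one being (F, μ);

(b) F ⊆ t[u] ⊆ Lⱼ; and

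(c) if π is nonempty, none of the first u words over Σ belongs to Lⱼ ∖ L_π.

The member with number |π| + 1 outputs μ, and we continue with πj. If there is no such pair, the remaining members output a fixed hypothesis.

Let t be a text of Lᵢ. Assume that an initial part of the sequence converges to a chain π such that i fits π and sc(π, i) < m. For every pair, the conjunction of (a), (b) and (c) is eventually always true or eventually always false. Since πi is a chain, it is eventually true for some pair. Hence, the selection converges to a pair (j, e).

The sequence πj is then settled, and F_πj ⊆ Lᵢ ⊆ Lⱼ. Moreover, Lⱼ ⊆ L_π if π is nonempty. Consequently, πj is a chain, and i fits it. Chains have length at most n, so this argument must arrive at a chain with score at least m. The corresponding members converge to its lotteries.

We continue with the *only if* direction, which uses locking sequences (cf. Blum and Blum [3]). We approximate, for each π, a *state* (ρ, K), where ρ is a finite sequence of words and K is a set of |π| members. The empty sequence has the empty state.

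Given a state (ρ, K) of π, a *candidate* for πj is a pair (ρ′, k) such that k ∉ K and ρ′ properly extends ρ by words from Lⱼ. It is *locking* if M_k has the same output on ρ′ and on all extensions of ρ′ by words from Lⱼ. Candidates that are not locking can be effectively refuted.

At each stage, we take the current state of π and the first candidate (ρ′, k) not yet refuted, and we assign the state (ρ′, K ∪ {k}) to πj. Initially, and whenever this state changes, g appends to the list for πj the pair consisting of the set of words in ρ′ and the lottery M_k(ρ′). Thus, a sequence is settled if and only if its state converges. If the state of π converges, then πj is settled if and only if a locking candidate exists, and the limit candidate is locking.

Now let π be a chain with limit state (ρ, K), and let j fit π with sc(π, j) < m. Then ρ consists of words from Lⱼ. On every text of Lⱼ that begins with ρ, the members in K converge to the lotteries of the prefixes of π. So they contribute less than m, and some member outside K must converge on this text. In particular, |π| < n.

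If no candidate were locking, we could alternately append the next word of Lⱼ and force each member outside K to change its output. This would produce a text of Lⱼ on which none of these members converges. Hence, πj is settled. As F_πj ⊆ Lⱼ, it is a chain. □

Theorem 11 follows immediately from Lemmas 12 and 13.

## 5. Inferring ePAT_tf-Descriptive Patterns Without Telling Sets

### 5.1. Generic Samples

We first show that deterministic strategies reach well beyond Canon. Let GEN_k be the class of all generic samples of terminal-free patterns with at most k variables.

**Theorem 14.** *For every k ≥ 1, a single strategy descriptively generalises GEN_k. This class contains every language*

$$\{\sigma(\delta)\mid \sigma(x)\in K_x\text{ for all }x\in\mathrm{var}(\delta)\}$$

*such that δ is terminal-free with at most k variables, and each Kₓ is a superset of {uₓ, vₓ}⁺ for some words with uₓvₓ ≠ vₓuₓ.*

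*Proof.* Let L be a generic sample of δ. We first find a finite T ⊆ L such that every terminal-free pattern with at most k variables that covers T also covers L.

Let ℓ₀ := 0. Up to renaming, there are finitely many strings over at most k variables whose multiplicities are at most ℓᵢ, including λ. For each of them that does not cover L, we put a word of L that it misses into the set Tᵢ. We then choose ℓᵢ₊₁ > ℓᵢ as a bound on the lengths of the words in Tᵢ. Let T := T₀ ∪ ⋯ ∪ T_k.

If γ has at most k variables, then, for some i ≤ k, none of its multiplicities lies in (ℓᵢ, ℓᵢ₊₁]. If γ covers T, it therefore still covers Tᵢ after all variables of multiplicity greater than ℓᵢ are deleted. This shorter string covers L, and so does γ.

At time u, our strategy considers the patterns over x₁, …, x_k of length at most u + 1 that cover t[u]. Among those with an inclusion-minimal language, it outputs the length-lexicographically first. This is computable by Theorem 2. Once T ⊆ t[u] and u ≥ |δ|, Lemma 4(ii) shows that the minimal patterns are exactly those generating L(δ), and that they are descriptive of L. So the strategy converges correctly.

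For the second statement, let each σ(x) be a product of n independent, uniformly chosen blocks from {uₓvₓ, vₓuₓ}. Let c be the maximum block length, and let ℓ := ⌈√n⌉. Consider two different intervals of length ℓ in the images. One of them, which we take to be the right one if they lie in the same image, contains at least ℓ/c − 2 complete blocks.

If the intervals spell the same word, then each of these blocks is determined by the letters preceding it or by the other image. So this event has probability at most $2^{2-\ell/c}$. There are at most (kcn)² pairs of intervals. Hence, for large n, there is a σ under which all factors of length ℓ are private, and all ranks are at least ⌊n/ℓ⌋. □

The class GEN₃ is uncountable. It contains {aa, bb}\* as well as the language of x₁²x₂²x₃² over {a, b}, and neither of these has a telling set [8].

### 5.2. Languages with Competing Descriptive Patterns

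We now construct languages with many descriptive patterns, each of which depends on one infinite part of the language.

Let n ≥ 2, let p₁, …, pₙ be distinct odd primes, and let E be the least power of two that exceeds every 4pⱼ. For 1 ≤ j ≤ n, we define

$$D_j:=E\prod_{i\ne j}p_i,\qquad \alpha_j:=x^{p_j}zx^{p_j}\;z^{D_j}\;x^{p_j}zx^{p_j},\qquad \delta_j:=y\,\alpha_j\,y .$$

Note that 4pⱼ divides Dᵢ if and only if i ≠ j. The multiplicities of αⱼ form the set Mⱼ := {4pⱼ, Dⱼ + 2}. These sets are pairwise disjoint, and none of them contains 2.

Let s₀ be the maximum length of the αⱼ, and let

$$\tau_s(x):=\prod_{i=1}^{s}ab^ia,\qquad \tau_s(z):=\prod_{i=s+1}^{2s}ab^ia,\qquad G_j:=\{\tau_s(\alpha_j)\mid s\ge s_0\}.$$

The word τₛ(αⱼ) reveals s by its longest run of the letter b, and pⱼ by its number of factors aba. For a nonempty J ⊆ {1, …, n} and a finite T ⊆ G₁ ∪ ⋯ ∪ Gₙ, let

$$L_{J,T}:=\{aa\}\cup T\cup\bigcup_{j\in J}G_j .$$

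**Lemma 15.** *If j ∈ J, then δⱼ is descriptive of $L_{J,T}$.*

*Proof.* Let wⱼ result from αⱼ by renaming x and z to new letters c and d, and let

A := {aa} ∪ T ∪ {wᵢ | i ∈ J}.

Both ranks of τₛ are at least s. By Lemma 4(ii) and Theorem 2, a terminal-free pattern therefore covers Gᵢ if and only if it has a match with wᵢ. Thus, $L_{J,T}$ and A are covered by the same terminal-free patterns. As the criterion of Theorem 2 does not depend on the alphabet, they have the same descriptive patterns.

We write $w_i=R_i\,d^{D_i}R_i$ with $R_i=c^{p_i}dc^{p_i}$. The two halves of wᵢ begin with different letters, so wᵢ is not a square.

The pattern δⱼ clearly matches aa and wⱼ. For i ≠ j, it matches wᵢ by y ↦ Rᵢ, z ↦ λ and $x\mapsto d^{D_i/(4p_j)}$. Hence, it covers A. In every match with aa, the letter a is private to y.

Let σ be a match with wⱼ. Since z has multiplicity Dⱼ + 2 > 4pⱼ, we have σ(z) ∈ {λ, d}. Assume that σ(z) = λ. Then $w_j=YU^{4p_j}Y$, where Y = σ(y) and U = σ(x). There are two cases.

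- If U contains c, then Y does not. So Y is empty, and wⱼ is a square, which is a contradiction.
- Otherwise, Y is a prefix and a suffix of wⱼ with 2pⱼ occurrences of c. So Y = Rⱼ, and 4pⱼ divides Dⱼ, which is again a contradiction.

Thus, σ(z) = d, and σ(x) and σ(y) are powers of c. The factor between the first two occurrences of d shows that σ(x) = c, and hence σ(y) = λ. So c is private to x, and d is private to z. By Theorem 7, δⱼ is descriptive of A. □

There are many other descriptive patterns, but none of them is more robust.

**Lemma 16.** *There is a partial map ind from patterns to {1, …, n} such that, for all J and T, every descriptive pattern δ of $L_{J,T}$ satisfies ind(δ) ∈ J.*

*Proof.* We fix a succinct pattern for each terminal-free E-pattern language, and so we may assume that δ is succinct. Let ind(δ) be the least j such that some multiplicity of δ lies in Mⱼ, if there is such a j.

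Let δ be descriptive of $L_{J,T}$, and hence of the finite set A from the previous proof. By Theorem 7, for each variable there is a word in A such that every match with this word gives the variable a private letter. The multiplicity of the variable equals the number of occurrences of this letter.

Thus, each multiplicity equals 2, exceeds s₀, or lies in some Mⱼ with j ∈ J. At most one variable has multiplicity 2, since only the word aa can account for it.

A match with wⱼ, j ∈ J, erases all variables of multiplicity greater than s₀. As wⱼ is not a square, the third kind of multiplicity must occur. Hence, ind(δ) is defined and belongs to J. □

### 5.3. The Optimal Success Probability

For 1 ≤ k ≤ n, let $\mathcal L_{n,k}$ be the indexed family of all $L_{J,T}$ with |J| > n − k, and let

$$B_{n,k}:=1+\sum_{i=n-k+2}^{n}\frac1i .$$

**Theorem 17.** *For descriptive generalisation, $\mathrm{prob}(\mathcal L_{n,k})=1/B_{n,k}$. The least N for which $\mathcal L_{n,k}$ has a (1, N)-team is k.*

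*Proof.* Let $B:=B_{n,k}$. We first give the strategies. At time u, let the *height* of j be the largest s with τₛ(αⱼ) ∈ t[u], or 0 if there is none. Let Jᵣ consist of all indices except the r lowest ones, where ties are broken by index.

On a text of $L_{J,T}$, the heights of the members of J tend to infinity, and all other heights converge. Thus, with R := n − |J| < k, the sets J₀, …, J_R converge, and their limits satisfy J₀ ⊃ ⋯ ⊃ J_R = J. By Lemma 15, we obtain a (1, k)-team by letting its member r, for 0 ≤ r < k, output δⱼ for the least j ∈ Jᵣ.

Our probabilistic strategy resembles the marking algorithm for paging (cf. Fiat et al. [5]). Let c₀ := 1 and cᵣ := 1/(n − r + 1) for 0 < r < k. The strategy chooses r with probability cᵣ/B, and then e uniformly from {1, …, n − r}. It always outputs δⱼ for the e-th element j of the current set Jᵣ. Its success probability is at least

$$\sum_{r=0}^{R}\frac{c_r}{B}\cdot\frac{|J|}{n-r}
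=\frac{|J|}{B}\left(\frac1n+\sum_{r=1}^{R}\Big(\frac1{n-r}-\frac1{n-r+1}\Big)\right)=\frac1B .$$

Fair coins realise these choices up to an arbitrarily small error, so $\mathrm{prob}(\mathcal L_{n,k})\ge 1/B$.

For the converse, consider an (m, N)-scheme with m > 0. Given a chain, let the *weight* of j be the total mass that the lotteries of its prefixes assign to the patterns δ with ind(δ) = j. Weights do not decrease when the chain is extended, and their sum is at most N.

We start with the empty chain, J = {1, …, n} and T = ∅. We append an index of $L_{J,T}$ until the score of this index is at least m. By the definition of a scheme, this results in a chain that the index fits. By Lemma 16, the members of J now have total weight at least m.

If |J| > n − k + 1, we remove a member of maximum weight from J, and we let T consist of all words other than aa in the finite sets of the chain. The new language contains these sets and is included in the previous language. So it fits the chain, and we repeat the step.

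A member that is removed from a set of size i has weight at least m/i, and the final set has total weight at least m. Therefore, N ≥ mB. If the scheme is integral and m = 1, then each of the k − 1 removed members and the final set have weight at least 1, which gives N ≥ k. Theorem 11 completes the proof. □

For fixed k, the probability $1/B_{n,k}$ tends to 1 as n grows. This leads to our final result.

**Theorem 18.** *For every real p with 0 < p < 1, there is a countable class 𝓛 of recursive languages over {a, b} such that, for ePAT_tf-descriptive generalisation, prob(𝓛) = p, but 𝓛 has no (1, N)-team for any N. If p is rational, then 𝓛 is an indexed family.*

*Proof.* We effectively assign disjoint sets of primes to all pairs (n, k). Then any word other than aa reveals the family $\mathcal L_{n,k}$ from which a text is taken. The strategies of Theorem 17 are uniform in n, k and the permitted error. Hence, for any union of these families, prob is the infimum of the values $1/B_{n,k}$.

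Let k(n) be the largest k ≤ n with $B_{n,k}\le 1/p$, and let 𝓛 be the union of all $\mathcal L_{n,k(n)}$, n ≥ 2. Since $B_{n,k}\to1$ for fixed k, we have k(n) → ∞. By Theorem 17, no finite team generalises 𝓛.

As the harmonic series diverges, we also have n − k(n) → ∞. Thus,

$$B_{n,k(n)+1}-B_{n,k(n)}=\frac1{n-k(n)+1}\longrightarrow0 ,$$

and $B_{n,k(n)}$ tends to 1/p without exceeding it. This gives prob(𝓛) = p. For rational p, the function k(n) is computable, and so 𝓛 is an indexed family. □

The restriction to p < 1 has a reason. Assume that a strategy succeeds with probability exactly 1. Then a deterministic strategy can search for the first triple (s, h, e), e ≥ 1, such that h is output at all times from s onwards with probability at least 1/e. Wrong triples are eventually refuted, a correct one exists, and its hypothesis h is necessarily valid.

## 6. Conclusion and Further Directions

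We have shown that a terminal-free pattern can be descriptive for just two reasons. Private letters are visible in finite samples, and they account for the power of Canon. Unboundedly many private factors are a property of infinite languages, and they account for all other descriptive patterns. When patterns of the second kind compete, a strategy that chooses among them at random can outperform every finite team. Telltale schemes measure this effect exactly, for all indexed families and all validity relations.

Several questions remain. Theorem 7 is a combinatorial criterion, not a decision procedure, and the bound in our proof of Lemma 5 is very large. It would be interesting to know whether a polynomial bound holds. We also do not know whether a language can have a least terminal-free generalisation without being a generic sample of it, or whether some class has prob(𝓛) = 1 for ePAT_tf although no deterministic strategy generalises it. Finally, our results do not settle the question from [8] on the complexity of computing descriptive patterns over a fixed alphabet.

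## References

[1] D. Angluin, Finding patterns common to a set of strings, Journal of Computer and System Sciences 21 (1980) 46–62.

[2] D. Angluin, Inductive inference of formal languages from positive data, Information and Control 45 (1980) 117–135.

[3] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Information and Control 28 (1975) 125–155.

[4] M. Charikar, C. Pabbaraju, A. Tewari, A characterization of list language identification in the limit, arXiv:2511.04103, 2025.

[5] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young, Competitive paging algorithms, Journal of Algorithms 12 (1991) 685–699.

[6] G. Filè, The relation of two patterns with comparable languages, in: Proc. STACS 1988, volume 294 of LNCS, pp. 184–192.

[7] D.D. Freydenberger, D. Reidenbach, Existence and nonexistence of descriptive patterns, Theoretical Computer Science 411 (2010) 3274–3286.

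[8] D.D. Freydenberger, D. Reidenbach, Inferring descriptive generalisations of formal languages, Journal of Computer and System Sciences 79 (2013) 622–639.

[9] E. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[10] S. Jain, A. Sharma, Computational limits on team identification of languages, Information and Computation 130 (1996) 19–60.

[11] T. Jiang, E. Kinber, A. Salomaa, K. Salomaa, S. Yu, Pattern languages with and without erasing, International Journal of Computer Mathematics 50 (1994) 147–163.

[12] T. Jiang, A. Salomaa, K. Salomaa, S. Yu, Decision problems for patterns, Journal of Computer and System Sciences 50 (1995) 53–63.

[13] D. Kempa, N. Prezza, At the roots of dictionary compression: string attractors, in: Proc. STOC 2018, pp. 827–840.

[14] L. Meyer, Probabilistic language learning under monotonicity constraints, Theoretical Computer Science 185 (1997) 81–128.

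[15] E. Ohlebusch, E. Ukkonen, On the equivalence problem for E-pattern languages, Theoretical Computer Science 186 (1997) 231–248.

[16] L. Pitt, Probabilistic inductive inference, Journal of the ACM 36 (1989) 383–433.

[17] D. Reidenbach, Discontinuities in pattern inference, Theoretical Computer Science 397 (2008) 166–193.
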